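\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Near-minimal data selection for multi-task\\ learning-based control in polynomial time}
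\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measurements of a dynamical system are costly, so one would like to collect the smallest data set with which several learning-based controllers jointly satisfy their constraints with high probability. Existing methods search for this set locally and do not bound its size. We consider controllers that compensate a Gaussian process model, and tasks that are convex in the model error and the noise. We give an algorithm that, for an arbitrarily small increase in risk, uses polynomially many simulations and returns $N^*+O(1+\Gamma\log(2+\Gamma))$ measurement locations. Here $N^*$ is the true minimum and $\Gamma$ is the maximal information gain of the kernel at that budget. The number of tasks, the horizon and the constraints enter only through $N^*$. For analytic kernels the excess is polylogarithmic in $N^*$, and it can be removed when $N^*$ is large. The central result is that a fractional allocation of measurements can be rounded at an additive cost governed by its information gain, while nearly preserving the probability of any given likely convex event. This cost is optimal up to a constant factor.
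\end{abstract}

\section{Introduction}

A learning-based controller is only as good as its training data, and every data point costs an interaction with the plant. When one plant performs many tasks, a single measurement may serve several of them. Capone, Lederer, Umlauft and Hirche \cite{capone} therefore asked for the smallest set of measurement locations after which a family of controllers satisfies all of its constraints with probability $1-\delta$ under a Gaussian process (GP) prior. Their algorithm increases the size $N$ and, for each $N$, maximizes a sample average over $N$ locations. Its analysis is asymptotic in the number of samples and presupposes a global solution of each of these non-convex problems. Local optima are reported in their experiments.

Related work measures how the training data affect a tracking error bound \cite{lederer}, or improves an experiment by gradient descent \cite{anderson}. The same difficulty arises in system identification, where chance-constrained input design is treated by convex approximations \cite{rojas}. Approximation guarantees are available for surrogate criteria, such as mutual information \cite{krause} and the classical Bayesian design criteria \cite{derezinski}. Spectral rounding \cite{allenzhu} covers many criteria, but it loses a factor $1+\eta$ and needs order $q/\eta^2$ measurements for $q$ parameters. To our knowledge, no efficient method was known whose output size is controlled by the minimum $N^*$ for a joint chance constraint.

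The main contribution of this paper is such a method. It applies when the event that all tasks succeed is convex in the model error and the noise. This includes tube invariance and convex Lyapunov conditions for nonlinear systems, and convex path constraints for linearized ones. The method returns a data set with risk at most $\delta+6\eps$ and size
\[
N\le N^*+2+32\,\Gamma\log\frac{20(1+\Gamma)}{\eps},
\]
where $\Gamma$ is twice the largest information gain of a budget of $N^*+1$ measurements. The constraints are not tightened, and the risk is not divided among them. For symmetric tubes and full actuation, $N^*$ is also a lower bound for every adaptive exploration scheme combined with arbitrary control laws. We do not solve the problem of \cite{capone} for arbitrary controllers and non-convex constraints. Tracking constraints along individual nonlinear trajectories are covered under a small-gain condition, with an enlarged tolerance.

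The proof has two parts. First, the Gaussian probability of a convex set is shown to be jointly log-concave in the mean and the precision matrix wherever it is at least $0.7$. Log-concavity in the mean is due to Pr\'ekopa \cite{prekopa}. For symmetric sets and zero mean, log-concavity in the precision follows from the (B)-theorem \cite{cfm}. That theorem fails without symmetry \cite{nayar}, and its recent extensions recenter the set or assume that it is centered \cite{paouris,milman,ammari}, which safety constraints do not permit. Convexity in mean and precision for one linear constraint appears in \cite{han}, and monotonicity in the covariance above probability $1/2$ is proved in \cite{fogarty}. The second and main part passes from fractional to actual measurements. It rests on an inequality in the opposite direction: the curvature of the log-probability is bounded by its own slope, up to a logarithm.

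Section~\ref{sec:problem} states the problem and Section~\ref{sec:model} the model. Section~\ref{sec:opt} contains the algorithm and its analysis. Section~\ref{sec:ill} gives consequences and lower bounds, and Section~\ref{sec:concl} concludes.

\section{Problem Statement}\label{sec:problem}

Consider the system\footnote{Logarithms are natural. We write $|\cdot|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the Euclidean, $\ell_1$ and Frobenius norms, and $\preceq$ for the Loewner order. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The vector $\one_i$ is the $i$-th unit vector, and $\one=\sum_i\one_i$.}
\begin{equation}\label{eq:system}
x_{t+1}=f(x_t,u_t)+g(x_t)+w_t,\qquad x_t\in\R^d,
\end{equation}
where $f$ is known, $g$ is unknown, and the $w_t\sim\mathcal N(0,\sigma^2I)$ are independent, with $\sigma>0$. A measurement at $\xi$ returns $g(\xi)$ plus an independent copy of this noise. Locations are chosen, with repetitions allowed, from candidates $\xi_1,\dots,\xi_m$ in a compact set $\X^*$. Section~\ref{sec:analytic} admits all of $\X^*$. Given a data set $\D$, let $\mu_\D$ be the posterior mean of $g$ and let $\tilde g=g-\mu_\D$ be the model error.

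There are $L$ tasks with horizon $H$. Task $j$ uses a control law $u^j(x,\D,t)$ and is subject to noise $w^j_t$. We collect these noise terms in a vector $w$.

\begin{assumption}\label{ass:control}
There are maps $\bar f^j_t$, independent of the data, with $f(x,u^j(x,\D,t))=\bar f^j_t(x)-\mu_\D(x)$.
\end{assumption}

Feedback linearizing laws, including those in the example of \cite{capone}, are of this type. The closed loop is $x_{t+1}=\bar f^j_t(x_t)+\tilde g(x_t)+w^j_t$. No regularity is required of $\bar f^j_t$.

\begin{assumption}\label{ass:convex}
All tasks succeed if and only if $(\tilde g,w)\in\K$, where $\K$ is a closed convex subset of $C(\X^*;\R^d)\times\R^{dLH}$.
\end{assumption}

Two kinds of task satisfy this assumption, and they can be combined freely. The first is
\begin{equation}\label{eq:tube}
\bar f^j_t(x)+\tilde g(x)+w^j_t\in\Y^j_t(x)\qquad\text{for all } j,\ t \text{ and } x\in\X^j_t,
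\end{equation}
with arbitrary $\X^j_t\subseteq\X^*$ and closed convex $\Y^j_t(x)$. The choice $\Y^j_t(x)=\X^j_{t+1}$ expresses invariance of a tube. The choice $\Y^j_t(x)=\{y:V(y)\le\rho V(x)+c\}$ expresses the decrease of a convex Lyapunov function $V$. The second kind is any closed convex constraint on the deviations
\begin{equation}\label{eq:lin}
y^j_{t+1}=D^j_ty^j_t+\tilde g(r^j_t)+w^j_t,\qquad y^j_0=0,
\end{equation}
obtained by linearizing along references $r^j_t\in\X^*$.

Our goal is to approximate
\begin{equation}\label{eq:problem}
N^*=\min\big\{N\ge1:\ \text{some choice of at most $N$ locations gives }\Prob((\tilde g,w)\in\K)\ge1-\delta\big\}
\end{equation}
and to find the corresponding locations. The probability is over $g$ and all noise terms.

\begin{assumption}\label{ass:feasible}
We have $0<\delta\le1/5$ and $N^*<\infty$.
\end{assumption}

\section{Probabilistic Model}\label{sec:model}

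\begin{assumption}\label{ass:gp}
The function $g$ is a centered GP with known kernel and continuous paths on $\X^*$, independent of the noise.
\end{assumption}

The entries of $g$ may be correlated. Previously collected data are included by conditioning and moving the resulting mean into $f$.

Choose a standard normal vector $\theta\in\R^q$, $q\le md$, whose entries span the same linear space as the entries of $g(\xi_1),\dots,g(\xi_m)$. With $\Psi(x)=\E[g(x)\theta\T]$ we have $g=\Psi\theta+g^\perp$, where $g^\perp$ is independent of $\theta$ and vanishes at the candidates. A \emph{design} is a vector $\nu\in[0,\infty)^m$. Set
\[
M_i=\sigma^{-2}\Psi(\xi_i)\T\Psi(\xi_i),\qquad A(\nu)=I+\sum_i\nu_iM_i .
\]
After $\nu_i$ measurements at each $\xi_i$, the posterior of $\theta$ is Gaussian with precision $A(\nu)$, and $g^\perp$ is unaffected. Whatever values were observed, the conditional probability of success is therefore
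\begin{equation}\label{eq:C}
C(\nu)=\E\,\psi\big(A(\nu)^{-1/2}\zeta\big),\qquad
\psi(\vartheta)=\Prob\big((\Psi\vartheta+g^\perp,w)\in\K\big),\qquad \zeta\sim\mathcal N(0,I).
\end{equation}
We use \eqref{eq:C} for fractional designs too, and write $G=\log C$.

\begin{remark}\label{rem:adaptive}
The posterior has the same form if each location is chosen using earlier observations. The success probability of such a scheme is an average of values $C(\nu)$. Hence no adaptive scheme with a budget of $1\le N<N^*$ measurements is feasible. This argument is classical \cite{traub}.
\end{remark}

Our bounds involve
\[
J(\nu)=\log\det A(\nu),\qquad \Gamma(n)=\sup_{\|\nu\|_1\le n}J(\nu),
\]
where the supremum also runs over all finite candidate sets in $\X^*$. For integer $\nu$, $J(\nu)/2$ is the mutual information between $g$ and the data. Thus $\Gamma/2$ is the fractional version of the maximal information gain of \cite{srinivas}. It does not depend on the tasks.

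\section{Two Stage Optimization}\label{sec:opt}

Fix $0<\eps\le1/100$ and $0<\beta<1$, and put
\[
R(J)=32\,J\log\frac{20(1+J)}{\eps}.
\]
Algorithm~\ref{alg} accesses the tasks only through \emph{simulations}. A simulation draws $(\tilde g,w)$ from the law used in \eqref{eq:C} and tests membership in $\K$. If $\K$ involves finitely many states, this amounts to sampling a Gaussian vector and evaluating the constraints. The routine $\textsc{Best}(\mathcal V,a)$ estimates $C(\nu)$ to accuracy $a/4$ for each $\nu\in\mathcal V$ and returns a design with the largest estimate.

The first stage is a Frank--Wolfe iteration \cite{frank} that starts from an oversized design and finds a small fractional one. The second stage gradually withdraws this fractional design and replaces it by actual measurements. The pace of withdrawal is set by the information that is lost.

\begin{algorithm}[ht]
\caption{Data selection by relaxation and exchange}\label{alg}
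\begin{algorithmic}[1]
\FOR{$n=1,2,\dots$}
\STATE $\eta\leftarrow\eps/(dm^3n^2)$, \ $\nu\leftarrow n\one$, \ $k\leftarrow0$
\WHILE{$(1-\eta)^kmn>1$}
\STATE $\nu\leftarrow\textsc{Best}(\{(1-\eta)\nu+\eta n\one_i\}_{i\le m},\,\eta\eps)$, \ $k\leftarrow k+1$
\ENDWHILE
\STATE Estimate $C(\nu)$ to accuracy $\eps/4$. Leave the loop if the estimate is at least $(1-\delta)e^{-3\eps}$.
\ENDFOR
\STATE \emph{Second stage:} $\lambda\leftarrow16\log(20(1+J(\nu))/\eps)$, \ $c(s):=s\|\nu\|_1+2\lambda J(s\nu)$, \ $N\leftarrow\lceil c(1)\rceil$
\STATE Define $1=s_0>\dots>s_N=0$ by $c(s_k)=(1-k/N)c(1)$, and set $\nu^0\leftarrow\nu$
\FOR{$k=1,\dots,N$}
\STATE $\pi^k\leftarrow\nu^{k-1}-(s_{k-1}-s_k)\nu$
\STATE $\nu^k\leftarrow\textsc{Best}(\{\pi^k+\one_i\}_{i\le m},\,\eps/N)$
\ENDFOR
\RETURN $\nu^N$
\end{algorithmic}
\end{algorithm}

If the $l$-th estimate is to have accuracy $a/4$, we use $\lceil8a^{-2}\log(4l^2/\beta)\rceil$ fresh simulations. By Hoeffding's inequality and the union bound, all estimates are accurate with probability at least $1-\beta$. We work on this event. If $\max_{\mathcal V}C\ge0.7$ and $a\le1/100$, then $\textsc{Best}$ loses at most $a/2$ in $C$, and so
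\begin{equation}\label{eq:best}
G(\textsc{Best}(\mathcal V,a))\ge\max_{\mathcal V}G-a .
\end{equation}

\subsection{Theoretical Analysis}

We use three classical results.
\begin{itemize}
\item Marginals of log-concave functions are log-concave \cite{prekopa}.
\item If $\gamma$ is the standard Gaussian measure and $K$ is convex with $0<\gamma(K)<1$, then $z\mapsto\Phi^{-1}(\gamma(K-z))$ is concave \cite{ehrhard}.
\item A probability measure with a log-concave density with respect to $\gamma$ has covariance at most $I$ \cite{bl}.
\end{itemize}

Call $\psi:\R^q\to[0,1]$ \emph{admissible} if $\psi(\vartheta)=\Prob((\vartheta,Z)\in\mathcal C)$ for a Gaussian element $Z$ of a separable Banach space and a closed convex set $\mathcal C$. The function in \eqref{eq:C} is admissible. For admissible $\psi$ and $A\succ0$, let
\[
F(z,A)=\E\,\psi(z+A^{-1/2}\zeta).
\]
This function is smooth. Nondegenerate Gaussian laws have the same null sets, so $F\equiv0$, $F\equiv1$, or $0<F<1$ everywhere. The statements below are empty or trivial in the first two cases, and we assume the third.

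\begin{lemma}\label{lem:basic}
The functions $\psi$ and $F(\cdot,A)$ are log-concave, and $\Phi^{-1}(F(\cdot,A))$ is concave.
\end{lemma}
\begin{proof}
If $\mathcal C$ is a finite intersection of half-spaces, then $Z$ can be replaced by a finite-dimensional standard normal vector. The claims then follow from the first two results above. A closed convex subset of a separable Banach space is a decreasing intersection of a sequence of such sets, and the claims pass to the limit.
\end{proof}

Replacing $\psi$ by the admissible function $\psi(z+A^{-1/2}\,\cdot)$ maps the line $(z+tv,A+tB)$ to $(tA^{1/2}v,I+t\tilde B)$, where $\tilde B=A^{-1/2}BA^{-1/2}$. We call this \emph{normalization}. It reduces local statements to the point $(0,I)$. There, let $X$ have density $\psi/F(0,I)$ with respect to $\gamma$, and put $b=\E X$ and $S=\E XX\T$.

\begin{lemma}\label{lem:deriv}
Let $B$ be symmetric, $\ell(t)=\log F(tv,I+tB)$ and $Q(x)=v\T x-\frac12x\T Bx$. Then
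\begin{align}
\ell'(0)&=v\T b+\tfrac12\tr\big(B(I-S)\big),\label{eq:first}\\
\ell''(0)&=\Var Q(X)-\tfrac12\tr B^2+2v\T Bb-|v|^2.\label{eq:second}
\end{align}
Consequently, at every point $(z,A)$, the derivatives in the direction $(0,B)$ satisfy
\begin{equation}\label{eq:crude}
|\partial_BF|\le\|\tilde B\|_F,\qquad \partial_B^2\log F\ge-\tfrac12\|\tilde B\|_F^2,\qquad
\partial_B\log F\le\tfrac12\tr\tilde B\ \text{ if }B\succeq0 .
\end{equation}
\end{lemma}
\begin{proof}
The ratio of the two Gaussian densities gives
\[
\ell(t)-\ell(0)=\tfrac12\log\det(I+tB)+\log\E\exp\big(tQ(X)+t^2(v\T BX-\tfrac12|v|^2)-\tfrac12t^3v\T Bv\big).
\]
Differentiation yields \eqref{eq:first} and \eqref{eq:second}. At $(0,I)$ we have $\partial_BF=\frac12\E[\psi(\zeta)(\tr B-\zeta\T B\zeta)]$. The first bound in \eqref{eq:crude} follows from the Cauchy--Schwarz inequality and $\Var(\zeta\T B\zeta)=2\|B\|_F^2$. The other two follow from $\Var Q(X)\ge0$ and $S\succeq0$.
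\end{proof}

\begin{lemma}\label{lem:local}
If $F(0,I)\ge0.695$, then $I-S\succeq bb\T$, and $\ell''(0)\le0$ for all $v$ and $B$.
\end{lemma}
\begin{proof}
Write $F(z,I)=\Phi(u(z))$, where $u$ is concave by Lemma~\ref{lem:basic}. At $z=0$,
\[
Fb=\nabla_zF=\phi(u)\nabla u,\qquad
F\,(S-I)=\nabla_z^2F=\phi(u)\big(\nabla^2u-u\nabla u\nabla u\T\big).
\]
Hence $I-S\succeq (uF/\phi(u))\,bb\T$. Since $u\ge0.51$, we have $uF>0.354>\phi(u)$, which proves the first claim.

For the second we use a rotation argument that goes back to Brascamp and Lieb; see the account in \cite{ammari}. Let $X'$ be an independent copy of $X$, and put $U=(X+X')/2$ and $V=(X-X')/\sqrt2$. Given $U$, the density of $V$ with respect to $\gamma$ is proportional to $\psi(U+V/\sqrt2)\,\psi(U-V/\sqrt2)$, which is even and log-concave. Thus $\E[VV\T\mid U]\preceq I$. Since $Q(X)-Q(X')=\sqrt2\,V\T(v-BU)$,
\[
\Var Q(X)=\E\big(V\T(v-BU)\big)^2\le\E|v-BU|^2=|v-Bb|^2+\tfrac12\tr\big(B(S-bb\T)B\big).
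\]
On inserting this in \eqref{eq:second}, all terms containing $v$ cancel. What remains is
\[
\ell''(0)\le-\tfrac12\tr\big(B(I-S-bb\T)B\big)\le0.\qedhere
\]
\end{proof}

Lemma~\ref{lem:local} is local. To obtain convexity, we must show that a segment between two good points stays in the region where the lemma applies.

\begin{theorem}\label{thm:convex}
Let $\psi$ be admissible and $p\ge0.7$.
\begin{enumerate}
\item[(i)] If $F(z,A)\ge p$ and $A'\succeq A$, then $F(z,A')\ge F(z,A)$.
\item[(ii)] The set $\{(z,A):F(z,A)\ge p\}$ is convex, and $\log F$ is concave on it.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:first} and Lemma~\ref{lem:local}, the derivative of $F$ along the segment from $A$ to $A'$ is nonnegative wherever $F\ge0.695$. This gives (i), which is also a consequence of \cite{fogarty}.

For (ii), let $(z_t,A_t)$, $t\in[0,1]$, be a segment whose endpoints satisfy $F\ge p$. For $s\in[0,1]$, put
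\[
A_{t,s}=(1-s)A_t+s(A_0+A_1),\qquad \omega(s)=\min_tF(z_t,A_{t,s}).
\]
By (i), the values at $t=0$ and $t=1$ are at least $p$ for every $s$. Since $A_{t,1}$ does not depend on $t$, Lemma~\ref{lem:basic} gives $\omega(1)\ge p$. If $\omega(s)\ge0.695$, then $\log F(z_t,A_{t,s})$ is concave in $t$ by Lemma~\ref{lem:local}, so $\omega(s)\ge p$. The continuous function $\omega$ therefore omits the interval $[0.695,p)$, and $\omega(0)\ge p$. This proves convexity. Concavity of $\log F$ now follows from Lemma~\ref{lem:local}.
\end{proof}

Since $A(\nu)$ is affine, the fractional version of \eqref{eq:problem} is a convex program. This does not yet control integer designs. Concavity bounds the gain from a whole measurement from above by the derivative, and we need a bound from below.

\begin{lemma}\label{lem:reverse}
Let $F(0,A)\ge0.7$, $B\succeq0$, $T=\tr(A^{-1}B)$ and $\lambda\ge4$. Then
\[
\partial_B\log F(0,A)\le(1+\lambda T)\log\frac{F(0,A+B)}{F(0,A)}+10\,Te^{-\lambda/16}.
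\]
\end{lemma}
\begin{proof}
Normalize so that $A=I$, and assume $T>0$. Put $\rho=\lambda/4-1\ge0$ and $\tau=e^{-\rho/2}$.

\emph{Step 1: curvature in a rank-one direction.} Let $|v|=1$ and $\ell(t)=\log F(0,I+tvv\T)$. We claim that
\begin{equation}\label{eq:selfbound}
-\ell''(0)\le(\lambda-1)\big(\ell'(0)+\tau\big).
\end{equation}
Put $y=v\T X$, $c=\E y$ and $a=1-\E y^2$. Lemmas~\ref{lem:deriv} and~\ref{lem:local} give
\[
\ell'(0)=a/2,\qquad -\ell''(0)=\big(2-\Var(y^2)\big)/4,\qquad c^2\le a\le1 .
\]
The density of $y$ is $\psi_1\phi/F(0,I)$, where $\psi_1\le1$ is log-concave.

For a $C^1$ function $h$ with polynomially bounded derivative, let $\Lambda(h)=\E h'(y)-\Cov(y,h(y))$. If $h$ is nondecreasing, then
\begin{equation}\label{eq:stein}
0\le\Lambda(h)\le\E h'(y).
\end{equation}
The upper bound holds because nondecreasing functions of $y$ are nonnegatively correlated. For the lower bound, first replace $\psi_1$ by its convolution with a narrow Gaussian. This has the form $e^{-W}$, with $W$ smooth and convex and $W'$ of at most linear growth. Integration by parts gives $\Lambda(h)=\Cov(W'(y),h(y))\ge0$. Dominated convergence removes the smoothing.

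Take $h(y)=y^3+cy^2+c^2y+c^3$. Since $(y-c)h(y)=y^4-c^4$, we have $\E y^4=3(1-a)+3c^2+c^4-\Lambda(h)$. Therefore
\[
\Var(y^2)\ge3(1-a)-(1-a)^2-\Lambda(h)\ge2-2a-\Lambda(h).
\]
Let $h_1$ be a primitive of $4\max(y^2-\rho,0)$. As $h'(y)\le4y^2+2$, the function $(4\rho+2)y+h_1(y)-h(y)$ is nondecreasing. Applying \eqref{eq:stein} to it and to $h_1$ gives
\[
\Lambda(h)\le(4\rho+2)(1-\Var y)+\E h_1'(y).
\]
Here $1-\Var y=a+c^2\le2a$. Also $\Prob(y^2>s)\le e^{-s/2}/0.7$, so $\E h_1'(y)\le12\tau$. Thus $2-\Var(y^2)\le(8\rho+6)a+12\tau$. This reads $-\ell''(0)\le(4\rho+3)\ell'(0)+3\tau$, which implies \eqref{eq:selfbound}.

\emph{Step 2: integration.} By Theorem~\ref{thm:convex}(i), $\ell$ is nondecreasing on $[0,\infty)$, and Step 1 applies at each $I+tvv\T$ after normalization. It gives $-(1+t)^2\ell''(t)\le(\lambda-1)((1+t)\ell'(t)+\tau)$, and hence $-\ell''\le(\lambda-1)(\ell'+\tau)$. It follows that $\ell'(t)\ge\ell'(0)e^{-(\lambda-1)t}-\tau$. Integrate up to $t_0=T/(1+T)\le T$ and use $1-e^{-x}\ge x/(1+x)$:
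\[
\ell(T)-\ell(0)\ge\frac{t_0\,\ell'(0)}{1+(\lambda-1)t_0}-\tau t_0=\frac{T\ell'(0)}{1+\lambda T}-\tau t_0 .
\]
We have $(1+\lambda T)t_0\le\lambda T$ and $\lambda\tau=e^{1/2}\lambda e^{-\lambda/8}\le10e^{-\lambda/16}$. Therefore
\begin{equation}\label{eq:rankone}
T\ell'(0)\le(1+\lambda T)\big(\ell(T)-\ell(0)\big)+10\,Te^{-\lambda/16}.
\end{equation}

\emph{Step 3: general $B$.} By the spectral theorem, $I+B=\sum_i\alpha_i(I+Tv_iv_i\T)$, with unit vectors $v_i$ and weights $\alpha_i\ge0$ that sum to one. Average \eqref{eq:rankone} over the $v_i$ with these weights. The left side becomes $\partial_B\log F(0,I)$. On the right, Theorem~\ref{thm:convex} gives $\sum_i\alpha_i\log F(0,I+Tv_iv_i\T)\le\log F(0,I+B)$.
\end{proof}

This yields the rounding theorem. Its proof uses only that $\psi$ is admissible and that the $M_i$ are positive semidefinite, so it holds for any linear Gaussian experiment.

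\begin{theorem}\label{thm:round}
Let $\nu\ne0$ be any design with $C(\nu)\ge3/4$. Started from $\nu$, the second stage of Algorithm~\ref{alg} returns an integer design with
\[
\|\nu^N\|_1=N=\big\lceil\|\nu\|_1+R(J(\nu))\big\rceil,\qquad C(\nu^N)\ge e^{-2\eps}C(\nu).
\]
\end{theorem}
\begin{proof}
The design $\nu^k$ is $s_k\nu$ plus a sum of $k$ unit vectors, and $2\lambda J(\nu)=R(J(\nu))$. This proves the first claim. For the second, let $M=\sum_i\nu_iM_i$ and
\[
h_k=s_{k-1}-s_k,\qquad J_k=J(s_{k-1}\nu)-J(s_k\nu),\qquad T_k=h_k\tr\big((I+s_kM)^{-1}M\big).
\]
The choice of $s_k$ gives $h_k\|\nu\|_1+2\lambda J_k\le1$, and $\lambda>100$. If $\chi_l\ge0$ are the eigenvalues of $h_k(I+s_kM)^{-1}M$, then $T_k=\sum_l\chi_l$ and $J_k=\sum_l\log(1+\chi_l)$. Since $J_k<\log2$, each $\chi_l$ is below one. Hence
\begin{equation}\label{eq:budget}
T_k\le2J_k,\qquad h_k\|\nu\|_1+\lambda T_k\le1 .
\end{equation}
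We prove by induction that
\begin{equation}\label{eq:step}
G(\nu^k)\ge G(\nu^{k-1})-20e^{-\lambda/16}J_k-\eps/N .
\end{equation}
These losses sum to $20e^{-\lambda/16}J(\nu)+\eps\le2\eps$, as required.

Suppose that \eqref{eq:step} holds for all earlier steps. Then $G(\nu^{k-1})\ge\log(3/4)-2\eps$. On the segment from $\pi^k$ to $\nu^{k-1}=\pi^k+h_k\nu$, the precision is at least $I+s_kM$. By \eqref{eq:crude} and \eqref{eq:budget},
\[
G(\pi^k)\ge G(\nu^{k-1})-T_k/2\ge\log(3/4)-0.025>\log0.7 .
\]
So Theorem~\ref{thm:convex} and Lemma~\ref{lem:reverse} apply at $\pi^k$. Let $\Delta=\max_iG(\pi^k+\one_i)-G(\pi^k)\ge0$. Since $h_k\sum_i\nu_i\tr(A(\pi^k)^{-1}M_i)\le T_k$, we obtain
\begin{align*}
G(\nu^{k-1})-G(\pi^k)&\le h_k\sum_i\nu_i\,\partial_iG(\pi^k)\\
&\le\big(h_k\|\nu\|_1+\lambda T_k\big)\Delta+10e^{-\lambda/16}T_k\ \le\ \Delta+20e^{-\lambda/16}J_k .
\end{align*}
By \eqref{eq:best}, $G(\nu^k)\ge G(\pi^k)+\Delta-\eps/N$, and \eqref{eq:step} follows.
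\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:control}--\ref{ass:gp} hold, and put $\Gamma=\Gamma(N^*+1)$. With probability at least $1-\beta$, Algorithm~\ref{alg} returns
\[
N\le N^*+2+32\,\Gamma\log\frac{20(1+\Gamma)}{\eps}
\]
measurement locations for which all tasks jointly succeed with probability at least $1-\delta-6\eps$. On the same event, the number of simulations is bounded by a polynomial in $m$, $d$, $N^*$, $\Gamma$, $1/\eps$ and $\log(1/\beta)$.
\end{theorem}
\begin{proof}
We first show that the first stage stops at some $n\le N^*$. Suppose that it reaches $n=N^*$. Let $\nu^*$ be optimal for \eqref{eq:problem}, and put $G^*=\log(1-\delta)$. We claim that every iterate satisfies $G(\nu)\ge G^*-2\eps$, which exceeds $\log0.7$. This holds initially by Theorem~\ref{thm:convex}(i), because $n\one\ge\nu^*$.

Consider an iterate $\nu$ with this property and the segment to a candidate $\nu+\eta(n\one_i-\nu)$. By the loop condition, all entries along the segment are at least $(1-\eta)^{k+1}n\ge1/(2m)$. So the precision is at least $\sum_lM_l/(2m)$. The entries of $\nu$ are at most $n$, so the change $B$ in precision lies between $\pm\eta n\sum_lM_l$. Hence $\|\tilde B\|_F^2\le md\,(2\eta mn)^2=4\eta\eps$ along the segment. Taylor's formula and \eqref{eq:crude} give
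\[
G\big(\nu+\eta(n\one_i-\nu)\big)\ge G(\nu)+\eta\nabla G(\nu)\T(n\one_i-\nu)-\eta\eps .
\]
Since $\nabla G(\nu)\ge0$ and $\|\nu^*\|_1\le n$, Theorem~\ref{thm:convex} yields
\[
\max_i\nabla G(\nu)\T(n\one_i-\nu)\ge\nabla G(\nu)\T(\nu^*-\nu)\ge G^*-G(\nu).
\]
By \eqref{eq:best}, the next iterate has value at least $(1-\eta)G(\nu)+\eta G^*-2\eta\eps\ge G^*-2\eps$. This proves the claim.

The numbers $(1-\delta)e^{-l\eps}$, $l=2,3,4$, are more than $\eps/4$ apart. Hence the stopping test is passed at $n=N^*$ at the latest. For the same reason, any design that passes it satisfies
\[
C(\nu)\ge(1-\delta)e^{-4\eps}>0.76 .
\]
Such a design has $\|\nu\|_1\le n+(1-\eta)^kmn\le N^*+1$, and so $J(\nu)\le\Gamma$. Theorem~\ref{thm:round} now gives $N\le N^*+2+R(\Gamma)$ and $C(\nu^N)\ge(1-\delta)e^{-6\eps}\ge1-\delta-6\eps$.

Round $n$ of the first stage calls $\textsc{Best}$ at most $1+\eta^{-1}\log(mn)$ times, with $a=\eta\eps$. The second stage calls it $N$ times, with $a=\eps/N$. Each call makes $m$ estimates, which proves the last assertion.
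\end{proof}

\begin{remark}
To meet the risk level $\delta$ exactly, run the algorithm with $\delta-6\eps$, provided that level is feasible. The bound then refers to the minimum for that level.
\end{remark}

\begin{remark}
Suppose that moving to a location costs $P\ge1$ steps, and each measurement there costs one. Apply Theorem~\ref{thm:round} to the matrices $kM_i$ and the design $\nu/k$, which leaves $J$ unchanged. The result consists of at most $(N^*+1)/k+R_1$ batches of $k$ measurements, where $R_1=1+R(\Gamma)$. With $k=\lceil\sqrt{N^*P/R_1}\rceil$, the whole exploration phase takes $N^*+O(\sqrt{N^*PR_1}+PR_1)$ steps.
\end{remark}

\section{Illustration and Lower Bounds}\label{sec:ill}

\subsection{Analytic Kernels and Arbitrary Locations}\label{sec:analytic}

Let $\kappa=\sigma^{-2}\max_{\X^*}\E|g(x)|^2$. Suppose that, for every $x\in\X^*$, the entries of $g(x)$ lie within total mean square distance $\sigma^2\rho$ of a fixed $D$-dimensional space of random variables. Then
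\begin{equation}\label{eq:gain}
\Gamma(n)\le D\log(1+\kappa n)+n\rho .
\end{equation}
Indeed, $J(\nu)=\log\det(I+M)$ for the operator $M=\sigma^{-2}\sum_{i,l}\nu_i\,g_l(\xi_i)\otimes g_l(\xi_i)$ on $L^2(\Prob)$. By Fischer's inequality, this determinant is at most the product of those of the blocks on the given space and on its orthogonal complement. The corresponding blocks of $M$ have traces at most $\kappa n$ and $n\rho$.

For a H\"older continuous kernel, take the span of the values of $g$ on a net. Then \eqref{eq:gain} gives $\Gamma(n)=O(n^{1-c})$ for some $c>0$. For fixed $\eps$, Theorem~\ref{thm:main} thus gives $N=(1+o(1))N^*$ as $N^*\to\infty$, uniformly over all families of tasks. More holds for the kernels considered in \cite{capone}.

\begin{corollary}
Let the entries of $g$ be independent, with a kernel that is real analytic near $\X^*\times\X^*$. Define $N^*$ with arbitrary locations in $\X^*$, and let $\delta+\eps\le1/5$. Using a number of simulations polynomial in $N^*$, $1/\eps$ and $\log(1/\beta)$, one finds with probability at least $1-\beta$ a data set with risk at most $\delta+8\eps$ and size
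\[
N\le N^*+c\,\log^{d+1}(2N^*)\,\log\frac{\log(4N^*)}{\eps}.
\]
If $N^*\ge c\,\eps^{-1}\log^c(1/\eps)$, then $N\le N^*$. The constant $c$ and the polynomial depend only on the kernel, $\sigma$, $d$ and $\X^*$.
\end{corollary}
\begin{proof}
Cauchy's estimates for the kernel give $\E|\partial^\alpha g(x)|^2\le c_1^{1+|\alpha|}(\alpha!)^2$ near $\X^*$. On each of finitely many small balls covering $\X^*$, the Taylor polynomial of degree $p$ therefore approximates $g$ with mean square error $O(2^{-p})$. Its coefficients span a space of dimension $O(p^d)$. With $p$ of order $\log(2n)$, \eqref{eq:gain} gives $\Gamma(n)=O(\log^{d+1}(2n))$.

We also have $\E|g(x)-g(x')|^2=O(|x-x'|^2)$. Move each of $n$ locations by at most $h$, and compare the two designs on the union of their supports. Their precisions differ by $O(nh)$ in Frobenius norm, so by \eqref{eq:crude} their success probabilities differ by $O(nh)$. Choose $h$ of order $\eps/n$ so that this difference is at most $\eps$. Run the first stage with risk $\delta+\eps$, using in round $n$ an $h$-net of $\X^*$ with $m=O((n/\eps)^d)$ points. In round $N^*$ the net supports a feasible design of size at most $N^*$. This is all that the proof of Theorem~\ref{thm:main} requires.

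Before the second stage, multiply the resulting $\nu$ by $1-\eps/(2\sqrt{1+J(\nu)})$. For $s\in[1/2,1]$ and $M=\sum_i\nu_iM_i$, \eqref{eq:crude} and $(x/(1+x))^2\le\log(1+x)$ give
\[
\Big|\frac{\mathrm d}{\mathrm ds}C(s\nu)\Big|\le2\|M(I+M)^{-1}\|_F\le2\sqrt{J(\nu)} .
\]
So $C$ falls by at most $\eps$ and stays above $3/4$. Theorem~\ref{thm:round} then gives risk at most $\delta+8\eps$ and
\[
N\le N^*+2+R(\Gamma)-\frac{\eps N^*}{2\sqrt{1+\Gamma}},\qquad\Gamma=\Gamma(N^*+1).
\]
Both claims follow from the bound on $\Gamma$.
\end{proof}

\subsection{Arbitrary Control Laws}

Suppose that $f(x,\cdot)$ is onto for every $x$. Let the tasks require the successor of every $x\in\X^j_t$ to lie in $\Y^j_t(x)$, as in \eqref{eq:tube}. Let $N^\circ(\delta)$ be the least positive budget with which \emph{some} adaptive choice of locations and \emph{some} control laws $u^j(x,\D,t)$ achieve risk $\delta$. Assumption~\ref{ass:control} is not imposed on these laws. Write $C_{\bar f}$ for \eqref{eq:C} with nominal maps $\bar f=(\bar f^j_t)$.

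\begin{corollary}
Let $\delta\le1/5$ and $N^\circ(\delta)<\infty$. The set of pairs $(\bar f,\nu)$ with $C_{\bar f}(\nu)\ge1-\delta$ is convex. The infimum $n^\circ$ of $\|\nu\|_1$ on it satisfies
\[
n^\circ\le N^\circ(\delta),\qquad N^\circ(\delta+2\eps)\le n^\circ+2+R(\Gamma(n^\circ+1)).
\]
If each $\Y^j_t(x)$ is symmetric about $\bar f^j_t(x)$, then $N^*=N^\circ(\delta)$ in Theorem~\ref{thm:main}.
\end{corollary}
\begin{proof}
For arbitrary control laws and a realization of $\D$, put $\bar f^j_t(x)=f(x,u^j(x,\D,t))+\mu_\D(x)$. By Remark~\ref{rem:adaptive}, the conditional success probability is $C_{\bar f}(\nu)$. If the overall risk is at most $\delta$, then $C_{\bar f}(\nu)\ge1-\delta$ for some realization. Conversely, every fixed $\bar f$ can be implemented. So $N^\circ(\delta)$ is the minimum of $N^*$ over $\bar f$, and the inequalities follow from Theorem~\ref{thm:round}.

For convexity, let $\bar f_s$, $s\in\R$, be a line of nominal maps. The triples $(s,\tilde g,w)$ that satisfy \eqref{eq:tube} form a closed convex set. Enlarge it by $[-\sqrt h,\sqrt h]$ in the first coordinate, and replace $s$ by an independent $\mathcal N(s,h^2)$ variable. Theorem~\ref{thm:convex}(ii) applies jointly in $(s,\nu)$. As $h\to0$, the probabilities tend to $C_{\bar f_s}(\nu)$, because the set is closed. Since $1-\delta>0.7$, convexity passes to the limit.

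Finally, suppose that $\bar f_0$ consists of centers of symmetry. Then $s\mapsto C_{\bar f_s}(\nu)$ is even, and it is log-concave by Lemma~\ref{lem:basic}. It is therefore largest at $s=0$.
\end{proof}

\subsection{Individual Nonlinear Trajectories}

Consider tracking laws $\bar f^j_t(x)=r^j_{t+1}+D^j_t(x-r^j_t)$ with $x^j_0=r^j_0$, where each $D^j_t$ has operator norm at most $\rho<1$. The laws in the example of \cite{capone} have $D^j_t=0$. Let $N_{\rm tr}<\infty$ be the least positive number of measurements for which the trajectories of \eqref{eq:system} satisfy $|x^j_t-r^j_t|\le\varphi$ for all $j,t$ with probability at least $1-\delta$. This event need not be convex.

\begin{corollary}
Let $0\le\alpha<1$, $\varphi'=\varphi(1+\alpha)/(1-\alpha)$ and $\delta+\eps\le1/5$. Suppose that $\X^*$ contains the balls of radius $\varphi'$ about the $r^j_t$. Suppose also that, with prior probability at least $1-\eps$, $g$ is $\alpha(1-\rho)$-Lipschitz on each of these balls. Run Algorithm~\ref{alg} with risk $\delta+\eps$ and the constraints $|y^j_t|\le(1+\alpha)\varphi$ on \eqref{eq:lin}. With probability at least $1-\beta$, it returns at most $N_{\rm tr}+2+R(\Gamma(N_{\rm tr}+1))$ locations for which
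\[
\Prob\big(|x^j_t-r^j_t|\le\varphi'\text{ for all }j,t\big)\ge1-\delta-8\eps .
\]
\end{corollary}
\begin{proof}
The Lipschitz condition defines a closed convex set. By Theorem~\ref{thm:convex}(i), $\tilde g$ satisfies it with probability at least $1-\eps$ under every design. On this event, if $|x^j_s-r^j_s|\le a\le\varphi'$ for all $s\le t$, then
\[
|x^j_{t+1}-r^j_{t+1}-y^j_{t+1}|\le\sum_{s\le t}\rho^{t-s}\alpha(1-\rho)a\le\alpha a .
\]
With $a=\varphi$, this shows that the linearized problem has $N^*\le N_{\rm tr}$. With $a=\varphi'$ and induction on $t$, it shows that the linearized constraints imply $|x^j_t-r^j_t|\le(1+\alpha)\varphi+\alpha\varphi'=\varphi'$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Lower Bounds}

\begin{proposition}
\begin{enumerate}
\item[(i)] There are instances and designs $\nu$ with $C(\nu)>0.86$ and $J=J(\nu)\to\infty$ such that every integer design with success probability at least $0.61$ has size at least $\|\nu\|_1+(\frac14-o(1))J\log J$. Thus the cost in Theorem~\ref{thm:round} has the optimal order in $J$.
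\item[(ii)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm with running time polynomial in the input size, $N^*$ and $1/\eps$ always achieves risk $\delta+6\eps$ with $N\le N^*+c\,(1+\Gamma(N^*+1))$ for a constant $c$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $d=\sigma=1$ and $\X^*=\{\xi_1,\dots,\xi_m\}$, with independent standard normal values $g(\xi_i)$. Then the $\tilde g(\xi_i)$ are independent with variances $1/(1+\nu_i)$, and $\Gamma(n)\le n$. We use that $\bar\Phi(x)e^{x^2/2}$ is decreasing.

(i) Require $\tilde g(\xi_i)\le r$ for all $i$, where $\bar\Phi(r)=1/m$, so that $r^2\sim2\log m$. For $\nu_i=4/r^2$, each constraint fails with probability at most $e^{-2}/m$. Hence $C(\nu)>0.86$, and $\|\nu\|_1\sim J\sim2m/\log m$. An integer design of size at most $m/2$ leaves at least $m/2$ points unmeasured. Its success probability is at most $(1-1/m)^{m/2}<0.61$. The claim follows from $J\log J\sim2m$.

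(ii) For $k\ge3$ and $\eta>0$, it is NP-hard to approximate the minimum vertex cover of a $k$-uniform hypergraph within a factor $k-1-\eta$ \cite{dinur}. Fix $k>3c+3$ and such a hypergraph on $m$ vertices. For each edge $E$, require $\sum_{i\in E}\tilde g(\xi_i)\le r$, where $r^2=4k^2\log(4m^k)$. Put $p=\bar\Phi(r/\sqrt k)$, so that $1/p$ is polynomial in $m$.

An edge without a measured vertex fails with probability $p$. For any other edge, the sum has variance at most $k-1/2$, and the failure probability is at most $p\,e^{-r^2/(4k^2)}=p/(4m^k)$. So the risk is at most $p/4$ if the measured vertices form a cover, and at least $p$ otherwise. Choose rational $\delta\in[p/4,p/3]$ and $\eps\in[p/24,p/12]$. Then $N^*$ is the minimum size of a cover, and $\delta+6\eps<p$. The algorithm would return a cover of size at most $(1+3c)N^*$, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

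\section{Conclusion and Future Work}\label{sec:concl}

For tasks that are convex in the model error and the noise, the smallest data set for multi-task control can be approximated with polynomially many simulations. The additive excess is governed by the information gain of the kernel, and it has the optimal order for rounding a fractional design. We have not optimized the degree of the polynomial or tested the algorithm numerically. Three questions remain open: whether Theorem~\ref{thm:convex} gives convex level sets down to probability $1/2$, how to include input constraints on the compensating term, and how to collect the data when the system cannot be steered to the selected locations exactly.

\end{document}
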